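# Different penalties, same prediction: the Lasso as ridge regression in latent variable models with Gaussian loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse and dense regression methods often predict about equally well, although their coefficients have little in common. We prove a strong form of this observation in the joint latent variable model. We assume Gaussian latent variables, Gaussian loadings of bounded total variance, and Gaussian errors with a common variance and a well-conditioned covariance matrix. For $n$ observations and $p$ predictors, let $L=\log(p/n)$. When $L$ is large, every least squares estimator with a symmetric convex penalty predicts like a ridge regression on the unobserved latent variables, up to a mean squared difference of order $(\log L)^2/L$ relative to the outcome. This holds simultaneously for all penalties and regularization parameters, for any $n$ and any number of latent variables. Conversely, every penalty reproduces a given point of that ridge path at rate $1/L$, which for the Lasso cannot be improved in general. For fixed $n$ and $p\to\infty$, we show that forward selection, but not the Lasso, selects variables along the partial least squares directions, and that normality of the loadings cannot be dropped.

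**Keywords:** high-dimensional omics; latent variable models; ridge regression; symmetric penalties; partial least squares.

## 1 Introduction

An omics study typically measures thousands of correlated variables on a modest number of subjects. A prediction rule for such data must be regularized, and the choice of penalty is usually presented as a choice between beliefs about biology. The Lasso (Tibshirani 1996) is recommended when a few variables matter, ridge regression when many do, and the Elastic net (Zou and Hastie 2005) in between. Empirical findings fit this description poorly. Very different gene signatures can be equally predictive (Ein-Dor et al. 2005), and in large economic panels the Lasso and ridge regression both give forecasts close to those of principal components (De Mol et al. 2008).

Bratsberg, Thoresen and Goeman (2025) argued that omics data are better described by a joint latent variable model. In that model the regression coefficient is dense, but the Lasso can still predict well, because the $\ell_1$-norm of the coefficient stays bounded when the number $m$ of latent variables is fixed. They left open what the Lasso selects as $p\to\infty$, and suggested that the selected variables might resemble the partial least squares (PLS) directions. They also left open the case of growing $m$, and did not expect the Lasso to be appropriate when $m$ is large. Behind both questions lies a more basic one: which prediction rule does a sparse method compute when the truth is dense?

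### 1.1 Earlier work on the choice of penalty

Persistence results (Greenshtein and Ritov 2004) bound the risk of the Lasso through an $\ell_1$-norm, but do not identify the rule itself. Ridge regression and its interpolating limit are well understood in latent variable models (Kobak et al. 2020; Bunea et al. 2022; Hastie et al. 2022) and for Gaussian random features (Jacot et al. 2020). In particular, errors in the predictors are known to act as an additional ridge penalty.

For other penalties, exact risk formulas exist when $p/n$ is bounded (Bosch et al. 2022; Celentano et al. 2023). For $p\gg n$, Celentano et al. (2021) find the limit of random features interpolators with separable, strictly convex penalties. Their bounds need at least about $n^2$ features and exclude the $\ell_1$-norm. Sharp results for the $\ell_1$-norm with $p\gg n$ are available for uncorrelated predictors. Following Koehler et al. (2021), Wang et al. (2022) found the rate $1/\log(p/n)$ for minimum $\ell_1$-norm interpolation; see also Kur and Pathak (2026). Lecué and Shang (2026) give matching bounds for the Lasso under diagonal covariance. We know of no earlier result that identifies the predictions along the whole path, for all symmetric penalties at once, with strongly correlated predictors and arbitrarily slow growth of $p/n$.

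### 1.2 An equivalence between penalties

We show that for Gaussian loadings, under conditions A.1–A.3 below, the choice of symmetric convex penalty ceases to matter as $p/n\to\infty$. All such penalties trace out the same curve of predictions, in and out of sample. This curve is a ridge path.

For fixed $n$ there is a simple explanation. Given the latent variables, the columns of the design matrix are Gaussian points in $\mathbb R^n$, and their rescaled convex hull tends to an ellipsoid (Goodman 1988; Davydov 2011). The Lasso projects the outcome on a multiple of the hull, and ridge regression projects it on a multiple of the ellipsoid. This explanation fails when $n\gg\log p$, because every column then lies far outside the ellipsoid. We replace it by a local argument around the ridge solution.

The argument draws on several known ideas. Symmetric norms have almost Euclidean sections, which can be studied through order statistics (Gordon et al. 2002; Tikhomirov 2013). Such sections have been used to analyze interpolating estimators (Adamczak et al. 2026). Sorted $\ell_1$-norms were used to control Gaussian noise by Bellec et al. (2018).

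### 1.3 Illustrative example

Let there be as many latent variables as subjects, $m=n$. Draw all loadings, and all effects of the latent variables on the outcome, independently from $\mathcal N(0,1/m)$. Let the errors be independent and normal, with variance 1 in the predictors and variance 2 in the outcome. The regression coefficient then has $\ell_1$-norm of order $\sqrt n$, so the usual Lasso bounds diverge.

As $n\to\infty$, the null predictor has excess risk 1. By the Marchenko–Pastur law, the Bayes rule that observes the latent variables has excess risk $\sqrt3-1\approx0.73$. Corollary 2 shows that a suitably tuned Lasso, which observes only the noisy predictors, also attains $\sqrt3-1$ whenever $p/n\to\infty$.

### 1.4 Outline of the paper

Section 2 defines the model and the limiting ridge path. Section 3 states the equivalence and its consequences. Section 4 treats variable selection and the role of normality for fixed $n$, and Section 5 discusses limitations. All proofs are in the Appendix.

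## 2 Joint latent variable model with random loadings

The predictors $\mathbf x\in\mathbb R^p$ and the outcome $y$ depend on latent variables $\mathbf f\in\mathbb R^m$ through

$$y=\beta^T\mathbf f+\epsilon,\qquad \mathbf x=A^T\mathbf f+\mathbf e,\tag{1}$$

where $\epsilon$ is independent noise with mean zero and variance $\sigma^2$. From $n$ independent subjects we obtain an outcome vector $\mathbf y\neq0$ and a design matrix $X=FA+W$. The rows of $F$ and $W$ hold the latent variables and the errors. For constants $0<k\le1\le K$ we assume:

**A.1** $\mathbf e\sim\mathcal N(0,\Psi)$, where $\Psi$ has unit diagonal and eigenvalues in $[k,K]$.

**A.2** The columns of $A$ are independent $\mathcal N(0,S)$, where $\operatorname{tr}S\le K$.

**A.3** $\mathbf f\sim\mathcal N(0,I_m)$, and $A$, $W$ and $(F,\mathbf y)$ are independent.

Condition A.1 adds normality and a common variance, scaled to one, to the corresponding condition of Bratsberg et al. (2025). The errors may be correlated. Condition A.2 is a random version of their pervasiveness condition, since $AA^T/p\to S$ for fixed $m$. The trace bound limits the average signal-to-noise ratio of a predictor. There is no restriction on $m$. The linear equation for $y$ is not needed for Theorems 1–3, so the outcome may also be binary or nonlinear in $\mathbf f$.

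Given $F$, each column of $X$ has covariance $H=FSF^T+I_n$. For $\kappa>0$ define

$$\mathbf y_\kappa=H(H+\kappa I)^{-1}\mathbf y,\qquad \beta_\kappa=SF^T(H+\kappa I)^{-1}\mathbf y,\qquad R_\kappa^2=\mathbf y^TH(H+\kappa I)^{-2}\mathbf y.\tag{2}$$

For invertible $S$, the vector $\beta_\kappa$ minimizes $\|\mathbf y-Fb\|_2^2+(1+\kappa)b^TS^{-1}b$. We therefore call $\kappa\mapsto(\mathbf y_\kappa,\beta_\kappa)$ the *latent ridge path*. Since $H\succeq I$, we have $(1+\kappa)R_\kappa^2\le\|\mathbf y\|_2^2$.

We compare a coefficient vector $\gamma\in\mathbb R^p$ with this path through

$$\begin{aligned}\Delta(\gamma,\kappa)&=\tfrac1n\|X\gamma-\mathbf y_\kappa\|_2^2+\mathbb E_*(\mathbf x^T\gamma-\mathbf f^T\beta_\kappa)^2\\&=\tfrac1n\|X\gamma-\mathbf y_\kappa\|_2^2+\|A\gamma-\beta_\kappa\|_2^2+\gamma^T\Psi\gamma,\end{aligned}\tag{3}$$

where $\mathbb E_*$ averages over a new subject with $A$ fixed. A small $\Delta$ means that the predictions themselves agree, which is stronger than agreement of the risks.

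## 3 Penalized prediction under the joint latent variable model

A *symmetric penalty* is a convex function $J:\mathbb R^p\to[0,\infty)$ that is invariant under permutations and sign changes of the coordinates and vanishes exactly at $0$. Examples are the Lasso, ridge, Elastic net and SLOPE penalties, and all $\ell_q$-norms with $1\le q\le\infty$. The *path* of $J$ consists of all

$$\hat\gamma\in\arg\min_{\gamma}\left\{\tfrac1n\|\mathbf y-X\gamma\|_2^2+\lambda J(\gamma)\right\},\qquad\lambda>0.\tag{4}$$

Let $\mathcal P$ be the union of the paths of all symmetric penalties, and let $L=\log(p/n)$.

**Theorem 1.** *Assume A.1–A.3 and let $0<\alpha<1$. There is a constant $C$, depending only on $\alpha,k,K$, such that for all $n,m$, all $p\ge Cn$ and each $\kappa>0$, the following hold with probability at least $1-\alpha$.*

*(i) The path of every symmetric penalty contains a point $\hat\gamma$ with*

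$$\Delta(\hat\gamma,\kappa)\le C\,\frac{(1+\kappa)R_\kappa^2}{nL}\le\frac CL\,\frac{\|\mathbf y\|_2^2}{n}.\tag{5}$$

*(ii) Every $\gamma$ with at most $n$ non-zero entries satisfies $\Delta(\gamma,\kappa)\ge R_\kappa^2/(CnL)$.*

**Remark 1.** The Lasso almost surely selects at most $n$ variables. For bounded $\kappa$, the two parts therefore determine its distance from the point $\kappa$ of the latent ridge path up to a constant factor. No rule with $n$ variables comes closer by more than a constant factor. Under (1) with $\sigma>0$ and bounded $\kappa$, the mean of $R_\kappa^2/n$ is at least a constant times $\sigma^2$, so the rate $1/L$ cannot be improved.

Theorem 1 says that each penalty can do what ridge regression does. The next theorem adds that none can do anything else.

**Theorem 2.** *Assume A.1–A.3 and let $0<\alpha<1$. There is a constant $C$, depending only on $\alpha,k,K$, such that for all $n,m$ and all $p\ge Cn$, the following hold with probability at least $1-\alpha$, where*

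$$\varepsilon=C\,\frac{(\log L)^2}{L}\,\frac{\|\mathbf y\|_2^2}{n}.$$

*(i) For every $\hat\gamma\in\mathcal P$ there is a $\kappa>0$ with $\Delta(\hat\gamma,\kappa)\le\varepsilon$.*

*(ii) For every $\kappa>0$, the path of every symmetric penalty contains a point $\hat\gamma$ with $\Delta(\hat\gamma,\kappa)\le\varepsilon$.*

**Remark 2.** A single event covers all penalties and all $\lambda$. Part (i) thus remains valid when both are chosen from the data, for instance by cross-validation. It also covers estimators arbitrarily close to interpolation.

**Corollary 1.** *On the event of Theorem 2, for every $\hat\gamma\in\mathcal P$ and every symmetric penalty $J$, there is a $\tilde\gamma$ on the path of $J$ with*

$$\tfrac1n\|X\hat\gamma-X\tilde\gamma\|_2^2+\mathbb E_*(\mathbf x^T\hat\gamma-\mathbf x^T\tilde\gamma)^2\le4\varepsilon.$$

In particular, every Lasso rule has an ordinary ridge rule with nearly the same predictions, and conversely. For the second consequence, write $\mathrm{Risk}(\gamma)=\mathbb E_*(\mathbf x^T\gamma-\mathbf f^T\beta)^2$ for the prediction error in excess of $\sigma^2$.

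**Corollary 2.** *Assume (1) and A.1–A.3, with normal $\epsilon$ and an independent $\beta\sim\mathcal N(0,\omega^2S)$, where $0<\omega^2<\sigma^2$. Let $\mathrm{Risk}_B=\operatorname{tr}\operatorname{Cov}(\beta\mid F,\mathbf y)$ be the posterior risk of the Bayes rule that observes the latent variables. With $C$ as in Theorem 1 and $p\ge Cn$, with probability at least $1-\alpha$, the path of every symmetric penalty contains a point whose posterior expected $\mathrm{Risk}$, given $(F,\mathbf y,A,W)$, is at most*

$$\mathrm{Risk}_B+\frac CL\,\frac{\|\mathbf y\|_2^2}{n}.$$

The prior says that the outcome loads on the latent variables like a rescaled predictor, but with more noise. In this setting a large $m$ is no obstacle for the Lasso.

## 4 The limit of infinitely many predictors

We now fix $n$, $m$, $S$, $F$ and $\mathbf y$, and let $p\to\infty$. Write $X_j$ for the $j$th column of $X$. By *forward selection* we mean orthogonal matching pursuit: each step adds a column that maximizes $|X_j^Tr|$, where $r$ is the current least squares residual. The first $h$ PLS score vectors span the space generated by $XX^T\mathbf y,\dots,(XX^T)^h\mathbf y$ (Helland 1988).

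**Theorem 3.** *Assume A.1–A.3. The following hold in probability as $p\to\infty$.*

*(i) Suppose that $H\mathbf y,\dots,H^h\mathbf y$ are linearly independent. For each $i\le h$, the projection on the first $i$ variables chosen by forward selection and the projection on the first $i$ PLS scores have the same limit.*

*(ii) For the Lasso, the angle between $\operatorname{sign}(\hat\gamma_j)X_j$ and the fitted vector $X\hat\gamma$ tends to zero, uniformly over $\lambda>0$ and over all $j$ with $\hat\gamma_j\ne0$.*

Under Gaussian loadings, the resemblance to PLS suggested by Bratsberg et al. (2025) is thus exact for forward selection. The variables selected by the Lasso at a given $\lambda$ instead all point in one direction, that of the fit.

Finally, normality of the loadings cannot be dropped.

**Proposition 1.** *(i) Let $n>m$, let $F$ have rank $m$, and let $\Psi=I$. In place of A.2, let the columns of $A$ be independent draws from any symmetric non-Gaussian distribution with covariance $S$. Consider the Elastic net with $J(\gamma)=\|\gamma\|_1+p\|\gamma\|_2^2/2$ and $\lambda=2/n$. For a non-empty open set of outcomes $\mathbf y$, its fitted vector converges almost surely to a point at positive distance from $\{\mathbf y_\kappa:\kappa>0\}$.*

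*(ii) Assume A.1, and let the loadings be bounded uniformly in $p$. Then the Lasso satisfies $\sup_{\lambda>0}\mathbb E_*(\mathbf x^T\hat\gamma)^2\to0$ in probability.*

By (i), the normal law is the only symmetric loading distribution with finite variance for which the equivalence holds at every sample size and every outcome. By (ii), with bounded loadings and fixed $n$, adding predictors eventually drives the Lasso to the null predictor.

## 5 Discussion

Under A.1–A.3 and for large $p/n$, the penalty determines how a prediction rule is written down, while the amount of regularization determines what it predicts. This strengthens the warning of Bratsberg et al. (2025) against a biological reading of sparse rules. The variables in our model are generated with identical marginal distributions, yet the Lasso reports a short list and predicts almost like ridge regression.

The results have limitations. The convergence is logarithmic and we have not optimized constants, so the theorems make no numerical claim about a study of a given size. The bounds are additive: when the ridge risk itself is of order $1/L$ or smaller, they do not imply that the ratio of the risks tends to one. Theorem 1 asserts the existence of a suitable $\lambda$ and does not analyze a tuning rule. Unequal error variances, standardized columns, and weighted, grouped or non-convex penalties are not covered.

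Proposition 1 concerns fixed $m$. When many latent variables contribute to each predictor, a central limit effect may restore the equivalence for non-Gaussian loadings. We have not proved this.

## A Proofs for Section 3

Unless stated otherwise, the constants $c,C>0$ depend only on $k,K$ and may change from line to line. We assume that $L$ exceeds a sufficiently large constant. The integer $d$ satisfies $1\le d\le\sqrt{np}$, so that $\log(p/d)\ge L/2$. *With high probability* (w.h.p.) means with probability at least $1-Ce^{-c\sqrt d}$. In proving such statements we may assume that $d$ exceeds any given constant. For $B\succeq0$ we write $\|v\|_B^2=v^TBv$.

### A.1 Gaussian order statistics

Let $\xi\sim\mathcal N(0,1)$. For $0<s\le p$, define $q_s\ge0$ by $\Pr(|\xi|>q_s)=s/p$, and let $\mu_s=\mathbb E[\,|\xi|\mid|\xi|>q_s]$. For $x\ge0$ and $s\le r\le p$,

$$\mu_s^2\asymp\log\frac{ep}s,\qquad\Pr\Big(|\xi|>q_s+\frac x{\mu_s}\Big)\le\frac spe^{-x},\qquad0\le\mu_s^2-\mu_r^2\le2\log\frac rs.\tag{6}$$

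The first relation is the usual tail estimate. The second holds because the hazard rate of $|\xi|$ is increasing and equals $\mu_s$ at $q_s$. It implies $\mu_s-q_s\le1/\mu_s$. The third then follows by differentiating $s\mu_s=\int_0^sq_x\,dx$.

Call $Y\in\mathbb R^p$ *regular* if it is centered Gaussian with unit variances and covariance $\preceq KI$. For such $Y$ and measurable $\phi\ge0$, Theorem 1 of Chen et al. (2015) gives

$$\mathbb E\prod_j\phi(Y_j)\le\big(\mathbb E\phi(\xi)^K\big)^{p/K}.\tag{7}$$

Let $\|Y\|_{(s)}$ be the sum of the $s$ largest values $|Y_j|$.

**Lemma 1.** *Let $Y$ be regular and $\tau\ge1$. With probability at least $1-Ce^{-\tau d}$,*

$$\left|\frac{\|Y\|_{(s)}}{s\mu_s}-1\right|\le\frac{C\tau}L\qquad\text{for all }s=d,\dots,p.$$

*Proof.* Let $U_s=\#\{j:|Y_j|>q_s\}$ and $V_s=\sum_j(|Y_j|-q_s)_+$. Take $g=\mathbf 1\{|\cdot|>q_s\}$ or $g=\mu_s(|\cdot|-q_s)_+$. By (7) and (6), for $|\vartheta|\le1/(2K)$,

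$$\log\mathbb Ee^{\vartheta\sum_j(g(Y_j)-\mathbb Eg(\xi))}\le\frac pK\,\mathbb E\big[e^{K\vartheta g(\xi)}-1-K\vartheta g(\xi)\big]\le Cs\vartheta^2.$$

Hence, with probability at least $1-4e^{-x}$,

$$|U_s-s|+\mu_s|V_s-s(\mu_s-q_s)|\le C(\sqrt{sx}+x).\tag{8}$$

Fix an integer $s$, and put $a=\sqrt{x/s}+x/s$ and $r=\min\{p,s(1+Ma)\}$ for a large constant $M$. Suppose that (8) holds at $s$ and at $r$. Then

$$\|Y\|_{(s)}/s\le q_s+V_s/s\le\mu_s+Ca/\mu_s.$$

For the lower bound, note first that $U_r\ge s$. This is clear if $r=p$. Otherwise it follows from $\sqrt{rx}+x\le(1+\sqrt M)sa$ when $M$ is large. Therefore

$$\frac{\|Y\|_{(s)}}s\ge q_r+\frac{V_r}{U_r}\ge q_r+\frac{\mu_r-q_r}{1+Ca}-\frac{Ca}{\mu_r}\ge\mu_r-\frac{Ca}{\mu_r}.$$

It follows from this and (6) that $(\|Y\|_{(s)}/s)^2\ge\mu_r^2-Ca\ge\mu_s^2-Ca$. Thus $\|Y\|_{(s)}/s\ge\mu_s-Ca/\mu_s$.

Now take $x=\tau\sqrt{sd}$ for $s\ge d$. Then $a\le2\tau(d/s)^{1/4}$ and $L/\mu_s^2\le C(1+\log(s/d))$, so $a/\mu_s^2\le C\tau/L$. A union bound finishes the proof, since $\sum_{s\ge d}e^{-\tau\sqrt{sd}}\le5e^{-\tau d}$. ∎

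### A.2 A norm that represents all symmetric penalties

For $b\in\mathbb R^p$, let $b^\downarrow$ list the $|b_j|$ in decreasing order. Put $\pi_s(b)=b_s^\downarrow-b_{s+1}^\downarrow\ge0$, with $b_{p+1}^\downarrow=0$. Let $\mathcal O(b)$ be the convex hull of the signed permutations of $b$. Every symmetric penalty is at most $J(b)$ on $\mathcal O(b)$. By the rearrangement inequality,

$$\max_{b'\in\mathcal O(b)}Y^Tb'=\sum_s\pi_s(b)\|Y\|_{(s)}.\tag{9}$$

Define

$$N(b)=\sum_s\pi_s(b)\,s\,\mu_{\max(s,d)}.$$

This is a sorted $\ell_1$-norm, because $s\mapsto s\mu_{\max(s,d)}$ is increasing and concave.

Let $\bar b$ be $b^\downarrow$ with its first $d$ entries replaced by their mean. Then $\bar b\in\mathcal O(b)$, $N(\bar b)=N(b)$, and $\pi_s(\bar b)=0$ for $s<d$. We have $\|b\|_2\le\sum_s\pi_s(b)\sqrt s$, and $s\mu^2_{\max(s,d)}\ge cL\min(s,d)$ by (6). Hence

$$\|b\|_2\le CN(b)/\sqrt L,\qquad\|\bar b\|_2\le CN(b)/\sqrt{dL}.\tag{10}$$

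**Lemma 2.** *Let $Y$ be regular and $0<\eta\le1$. With probability at least $1-Ce^{-c_\eta\sqrt d}$,*

$$Y^Tb\le(1+C_\eta/L)N(b)+\eta\sqrt{d/L}\,\|b\|_2\qquad\text{for all }b.$$

*Proof.* Let $Y'$ be $Y$ with its entries clipped at $\pm(\mu_d+x_0/\mu_d)$, where $x_0\ge1$. On the event of Lemma 1 with $\tau=1$, we have $\|Y'\|_{(s)}\le(1+Cx_0/L)s\mu_{\max(s,d)}$ for all $s$. For $s<d$ this follows from the clipping. By (9), $Y'^Tb\le(1+Cx_0/L)N(b)$.

Put $x_j=\mu_d|Y_j-Y_j'|$ for $1\le j\le p$, and $\chi(x)=\min(x,x^2/\sqrt d)$. By (6), $\Pr(x_j>x)\le(d/p)e^{-x-x_0}$ for $x\ge0$. By (7),

$$\log\mathbb E\exp\Big(\frac1{2K}\sum_j\chi(x_j)\Big)\le\frac p{2K\sqrt d}\,\mathbb E\big[x_1^2e^{x_1/2}\big]\le C\sqrt d\,e^{-x_0}.$$

For $x_0$ large in terms of $\eta$, we get $\sum_j\chi(x_j)<\eta^2\sqrt d$ with probability at least $1-e^{-c_\eta\sqrt d}$. Then every $x_j<\sqrt d$, so $\sum_jx_j^2\le\eta^2d$ and $\|Y-Y'\|_2\le C\eta\sqrt{d/L}$. Apply Cauchy–Schwarz and rescale $\eta$. ∎

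### A.3 Local geometry of the design

Write $A=S^{1/2}G_1$, where $G_1$ has independent standard normal entries, and set

$$G=\begin{pmatrix}G_1\\W\end{pmatrix},\qquad\Phi=(FS^{1/2},\ I_n).$$

Then $X=\Phi G$ and $H=\Phi\Phi^T$, and $G^Tv$ is regular for every unit vector $v$. Fix a unit vector $u\in\mathbb R^{m+n}$ and put $Z=G^Tu$. We write $P_V$ for the orthogonal projection on $V$.

**Lemma 3.** *Let $V\ni u$ be a fixed subspace of dimension at most $2d$. There is a constant $C_1$ such that w.h.p., for every $b$ with $N(b)\ge1+C_1/L$, some $b'\in\mathcal O(\bar b)$ satisfies $P_VGb'=u$.*

*Proof.* For $s\ge d$ and $w\in V\cap u^\perp$, define the convex functions

$$\varphi_s(w)=L\Big(\frac{\|G^T(u+w/\sqrt L)\|_{(s)}}{s\mu_s}-1\Big),\qquad\varphi(w)=L\Big(\sqrt{1+\|w\|_2^2/L}-1\Big).$$

We show that $\varphi_s\ge-C$ everywhere. Let $\rho\ge2$ be a large constant and assume $L\ge16\rho^2$. On the ball of radius $4\rho$ we have $\|w\|_2^2/3\le\varphi(w)\le\|w\|_2^2/2$.

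Take a $1/\rho$-net of this ball that contains $0$ and has at most $(3\rho)^{6d}$ points. Apply Lemma 1 at each point with $\tau=1+6\log(3\rho)$. W.h.p., $|\varphi_s-\varphi|\le C\log\rho\le\rho^2$ on the net for all $s\ge d$, where $C$ does not depend on $\rho$.

The convex hull of the net contains the ball of radius $3\rho$. On that ball, convexity gives $\varphi_s\le9\rho^2$ and $\varphi_s(w)\ge2\varphi_s(0)-\varphi_s(-w)\ge-11\rho^2$. Hence $\varphi_s$ is $20\rho$-Lipschitz on the ball of radius $2\rho$, where $\varphi$ is $2\rho$-Lipschitz. It follows that $|\varphi_s-\varphi|\le C'\log\rho$ on the ball of radius $\rho$.

Choose $\rho$ with $\rho^2/3\ge2C'\log\rho$. Then $\varphi_s\ge\varphi_s(0)$ on the sphere of radius $\rho$, and by convexity also outside it. Thus $\varphi_s\ge-C$ everywhere.

By homogeneity, $\|G^Tv\|_{(s)}\ge(1-C/L)s\mu_s\,u^Tv$ for all $v\in V$ and $s\ge d$. By (9), the support function of the compact convex set $P_VG\,\mathcal O(\bar b)$ at $v\in V$ is at least $(1-C/L)N(b)(u^Tv)_+$. For $C_1=2C$ this is at least $u^Tv$, so the set contains $u$. ∎

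The next lemma uses the positively homogeneous function

$$\Pi(b)=N(b)+L\,\big(N(b)-Z^Tb\big)_+.$$

**Lemma 4.** *Let $B$ be a fixed matrix with $0\preceq B\preceq I$ and $\operatorname{tr}B\le d$. W.h.p., for all $b$:*

*(i) $\|Gb-(Z^Tb)u\|_B\le C\big(\sqrt d\,\|b\|_2+\Pi(b)/\sqrt L\big)$;*

*(ii) if also $\operatorname{tr}B\ge d/2$, then $\sqrt d\,\|b\|_2\le C\big(\|Gb-u\|_B+\Pi(b)/\sqrt L\big)$.*

*Proof.* Let $Z'$ be such that $(Z+Z'/\sqrt L)/\sqrt{1+1/L}$ is regular. Apply Lemma 2 to this vector and rearrange. With the probability stated there,

$$Z'^Tb\le C_\eta\Pi(b)/\sqrt L+2\eta\sqrt d\,\|b\|_2\qquad\text{for all }b.\tag{11}$$

Let $g\sim\mathcal N(0,I_p)$ be independent of $G$, and let $\mathrm w(\mathcal A)=\mathbb E_g\sup_{b\in\mathcal A}g^Tb$ be the Gaussian width. The set $\mathcal S(x)=\{b:\|b\|_2\le1,\ \Pi(b)\le x\sqrt{dL}\}$ depends only on $Z$.

Take $Z'=g$. By Markov's inequality, w.h.p. over $Z$, (11) has conditional probability greater than $1/2$. This bounds the conditional median of $\sup_{\mathcal S(x)}g^Tb$. The supremum has variance at most 1, so

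$$\mathrm w(\mathcal S(x))\le(C_\eta x+2\eta)\sqrt d+1.\tag{12}$$

Write $u=(u_1,u_2)\in\mathbb R^m\times\mathbb R^n$, and let $U=\operatorname{span}\{(u_1,0),(0,u_2)\}$ and $P=I-P_U$. The rows of $G$ are independent, and identically distributed within each block. Hence $PG$ is independent of $Z$, and we may condition on $Z$.

For a standard Gaussian matrix $\Gamma$, a fixed matrix $M$, and a set $\mathcal A$ in the ball of radius $\rho$, Chevet's inequality (Vershynin 2018, Theorem 8.7.1) gives

$$\mathbb E\sup_{b\in\mathcal A}\|M\Gamma b\|_2\le C\big(\rho\|M\|_F+\|M\|\,\mathrm w(\mathcal A)\big).$$

Adding an independent centered Gaussian matrix to $G$ yields $\sqrt K\,\Gamma$. Jensen's inequality and Gaussian concentration therefore show that, with probability at least $1-e^{-d}$,

$$\sup_{b\in\mathcal A}\|PGb\|_B\le C\big(\rho\sqrt d+\mathrm w(\mathcal A)\big).\tag{13}$$

(i) We have $Gb-(Z^Tb)u=PGb+(u'^TGb)u'$, where $u'$ is a unit vector in $U\cap u^\perp$. The last term is absent if $\dim U=1$. Bound it by (11) with $Z'=\pm G^Tu'$ and $\eta=1$. Bound the first term by (12) and (13) with $\mathcal A=\mathcal S(1)$, and use homogeneity.

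(ii) Let $B_0=B^{1/2}(I-P_{B^{1/2}U})B^{1/2}$. Then $B_0\preceq B$, $B_0U=\{0\}$, and $\operatorname{tr}B_0\ge d/2-2\ge d/4$. In particular,

$$\|Gb-u\|_B\ge\|Gb\|_{B_0}=\|PGb\|_{B_0}.$$

For a fixed unit vector $b$, the entries of $Gb$ are independent with variances in $[k,K]$. By Gaussian concentration, $\|PGb\|_{B_0}\ge\sqrt{kd}/4$ with probability at least $1-Ce^{-cd}$.

Let $\mathcal A$ be the set of unit vectors in $\mathcal S(\eta/C_\eta)$. By (12), $\mathrm w(\mathcal A)\le4\eta\sqrt d$ for large $d$. By Sudakov's inequality, $\mathcal A$ has a $\sqrt\eta$-net with at most $e^{C\eta d}$ points. For a small constant $\eta$, the preceding lower bound thus holds w.h.p. on the whole net.

The differences of points of $\mathcal A$ at distance at most $\sqrt\eta$ form a set of width at most $8\eta\sqrt d$. On that set, (13) gives the bound $C\sqrt{\eta d}$. For $\eta$ small enough we conclude that $\|PGb\|_{B_0}\ge\sqrt{kd}/8$ on $\mathcal A$.

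Unit vectors outside $\mathcal A$ satisfy $\sqrt d\le C\Pi(b)/\sqrt L$. By homogeneity, $\sqrt d\|b\|_2\le C(\|PGb\|_{B_0}+\Pi(b)/\sqrt L)$ for all $b$. ∎

### A.4 Comparison with the latent ridge path

Let $Q=\operatorname{diag}(S,0)$, of size $m+n$. There is a constant $C_0\ge K$, depending on $\alpha$ and $K$, such that with probability at least $1-\alpha/2$,

$$\operatorname{tr}H\le C_0n,\qquad nQ\preceq C_0(\Phi^T\Phi+I).\tag{14}$$

The first bound follows from Markov's inequality. For the second, consider the unit vectors $S^{1/2}w$ with $\|w\|_2\le\sqrt{n/K}/8$. They form a set $\mathcal A$ of width at most $\sqrt n/8$. By Gordon (1988), $\min_{v\in\mathcal A}\|Fv\|_2\ge\sqrt{n/2}-\mathrm w(\mathcal A)-x$ with probability at least $1-e^{-x^2/2}$. Hence, with probability at least $1-e^{-cn}$,

$$\sqrt n\,\|S^{1/2}w\|_2\le4\|FS^{1/2}w\|_2+8\sqrt K\,\|w\|_2\qquad\text{for all }w.$$

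This gives the claim, since $\|FS^{1/2}w_1\|_2\le\|\Phi(w_1,w_2)\|_2+\|w_2\|_2$. If $e^{-cn}>\alpha/4$, then $n$ is bounded and the claim is trivial.

From now on we condition on $(F,\mathbf y)$ and assume (14). Constants may depend on $\alpha$, except those in the definition of w.h.p. For $\kappa>0$ and $1\le t\le L$, put

$$\theta_\kappa=\Phi^T(H+\kappa I)^{-1}\mathbf y,\qquad u=\theta_\kappa/R_\kappa,\qquad T=\Phi^T\Phi/\kappa,$$

$$\nu=\operatorname{tr}\big[T(I+T)^{-1}\big],\qquad d=\lceil\nu+t\rceil.$$

Then $u$ is a unit vector, $n/(1+\kappa)\le\nu\le n$, and $d\le\sqrt{np}$.

For $\gamma=R_\kappa b$, write $\delta=Gb-u$. Since $\Phi^T(\mathbf y-\mathbf y_\kappa)=\kappa\theta_\kappa$, we have

$$\|\mathbf y-X\gamma\|_2^2=\|\mathbf y-\mathbf y_\kappa\|_2^2+\kappa R_\kappa^2D(b),\qquad D(b)=\|\delta\|_T^2-2(Z^Tb-1).\tag{15}$$

Moreover, by (3),

$$\Delta(\gamma,\kappa)\le R_\kappa^2\Big(\frac\kappa n\|\delta\|_T^2+\|\delta\|_Q^2+K\|b\|_2^2\Big).\tag{16}$$

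**Lemma 5.** *Let $C_2\ge C_1$ be a constant. W.h.p., every $\hat\gamma=R_\kappa b\in\mathcal P$ with $N(b)\le1+C_2/L$, and with either $N(b)\ge1+C_1/L$ or $D(b)\le0$, satisfies*

$$\Delta(\hat\gamma,\kappa)\le Ct\,\frac{(1+\kappa)R_\kappa^2}{nL},$$

*where $C$ may depend on $C_2$.*

*Proof.* Let $P_1$ project on the eigenvectors of $T$ with eigenvalue at most 1. Then $\operatorname{tr}(P_1T)\le2\nu$. Let $V$ be spanned by $u$ and the remaining eigenvectors, so that $\dim V\le2\nu+1\le2d$.

*Step 1: $D(b)\le C/L$.* We may assume $N(b)\ge1+C_1/L$. Take $b'$ from Lemma 3. Then $Z^Tb'=1$ and $N(b')\le N(b)$, so $\Pi(b')\le C$. By (10), $\|b'\|_2\le C/\sqrt{dL}$. Since $Gb'-u\perp V$, Lemma 4(i) with $B=P_1T/2$ gives

$$D(b')=\|Gb'-u\|_{P_1T}^2\le C/L.$$

Now $R_\kappa b'\in\mathcal O(\hat\gamma)$, so its penalty is no larger than that of $\hat\gamma$. By (4), its residual sum of squares is no smaller. Hence $D(b)\le D(b')$ by (15). This is the only step of the lemma that uses the penalty.

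*Step 2: in-sample control.* By Step 1 and $N(b)\le1+C_2/L$,

$$\|\delta\|_T^2+2\big(N(b)-Z^Tb\big)\le C/L.\tag{17}$$

In particular $\Pi(b)\le C$. We claim that

$$\sqrt d\,\|b\|_2\le C\big(\|\delta\|_T+\sqrt{t/L}\big).$$

If $\nu\ge d/2$, this follows from Lemma 4(ii) with $B=T(I+T)^{-1}$. Otherwise $d\le4t$, and it follows from (10).

Lemma 2 for $Z$ now gives $Z^Tb-N(b)\le Ct/L+C\|\delta\|_T/\sqrt L$. Insert this in (17) and solve the quadratic inequality for $\|\delta\|_T$. Using also $1-Z^Tb\le D(b)/2$, we obtain

$$\|\delta\|_T^2+d\|b\|_2^2+|Z^Tb-1|\le Ct/L.\tag{18}$$

*Step 3: out-of-sample control.* Let $Q'=nQ/(C_0(1+\kappa))$. By (14) and A.2, $Q'\preceq I+T$ and $\operatorname{tr}Q'\le d$. Thus $\|(I-P_1)\delta\|_{Q'}^2\le2\|\delta\|_T^2$. Lemma 4(i) with $B=P_1Q'P_1/2$, together with (18), gives $\|P_1\delta\|_{Q'}^2\le Ct/L$. Hence $\|\delta\|_Q^2\le Ct(1+\kappa)/(nL)$. Substitute this and (18) in (16), and use $1/d\le(1+\kappa)/n$. ∎

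### A.5 Proof of Theorem 1

(i) Take $t$ to be a constant so large that Lemma 5 holds with probability at least $1-\alpha/4$. Fix a symmetric penalty $J$, and note that $J$ is continuous and coercive. The solution set of (4) is non-empty, compact, convex and upper hemicontinuous in $\lambda$. The path is therefore connected.

As $\lambda\to\infty$, the solutions tend to $0$. As $\lambda\to0$, their residuals tend to $0$, because $X$ has rank $n$ almost surely. Since $\mathbf y_\kappa\ne\mathbf y$, (15) gives $D(\hat\gamma/R_\kappa)\le0$ for small $\lambda$.

By connectedness, either $N(\hat\gamma/R_\kappa)=1+C_1/L$ somewhere on the path, or $N(\hat\gamma/R_\kappa)<1+C_1/L$ on the whole path. In both cases Lemma 5 applies to some point of the path.

(ii) Write $u=\Phi^Tz$. Then $\|z\|_2^2\le z^THz=1$, and

$$R_\kappa=Z^T\gamma+z^T(\mathbf y_\kappa-X\gamma)\le Z^T\gamma+\sqrt{n\Delta(\gamma,\kappa)}.$$

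The sum of the $n$ largest $Z_j^2$ is at most $2nq_n^2+2\sum_j(|Z_j|-q_n)_+^2$, whose mean is at most $CnL$ by (6). With probability at least $1-\alpha/4$, every $\gamma$ with at most $n$ non-zero entries therefore satisfies $Z^T\gamma\le C\sqrt{nL}\,\|\gamma\|_2$. Since $k\|\gamma\|_2^2\le\Delta(\gamma,\kappa)$, we get $R_\kappa^2\le CnL\,\Delta(\gamma,\kappa)$. ∎

### A.6 Proof of Theorem 2

Let $t=M(\log L)^2$ for a large constant $M$. Consider the grid $\kappa_i=L^{-1}(1+1/L)^i$, $i=0,\dots,i_*$, where $i_*$ is the first index with $\kappa_i\ge nL$. Let $d_i$, $N_i$ and $R_i$ be the corresponding values of $d$, $N$ and $R_\kappa$.

At most $CL\log L$ grid points lie outside $[1,n]$, and each dyadic interval contains at most $CL$. Since $d_i\ge t+n/(1+\kappa_i)$,

$$\sum_iCe^{-c\sqrt{d_i}}\le CL(\log L)\,e^{-c\sqrt t/2}\le\alpha/2$$

for $M$ large. We may thus assume that Lemma 5 holds at every grid point, along with the further applications of Lemmas 2–4 at the two endpoints below.

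(i) Fix $\hat\gamma\in\mathcal P$ and put $\rho_i=N_i(\hat\gamma)/R_i$. We have $R_i\le(1+1/L)R_{i+1}$ and $d_{i+1}\le d_i\le2d_{i+1}$. By (6), $N_{i+1}\le(1+C/L)N_i$. Hence

$$\rho_{i+1}\le(1+C/L)\rho_i.\tag{19}$$

We next show that $\rho_0\le1+C/L$. Let $\theta=\Phi^TH^{-1}\mathbf y$. Since $H\succeq I$ and $\kappa_0=1/L$, we have $\|\theta\|_2\le(1+1/L)R_0$. Apply Lemma 3 with $u=\theta/\|\theta\|_2$ and with $V$ the row space of $\Phi$, whose dimension is $n\le2d_0$.

Suppose that $N_0(\hat\gamma)>(1+C_1/L)\|\theta\|_2$. Then for some $x<1$ there is a $\gamma'\in\mathcal O(x\hat\gamma)$ with $P_VG\gamma'=\theta$. It satisfies $X\gamma'=\mathbf y$ and $J(\gamma')\le xJ(\hat\gamma)<J(\hat\gamma)$, which contradicts (4). This proves the bound on $\rho_0$.

If $\rho_i\ge1+C_1/L$ for some $i$, take the first such $i$. By (19) and the bound on $\rho_0$, we have $\rho_i\le1+C_2/L$ for a constant $C_2$. Lemma 5 then gives $\Delta(\hat\gamma,\kappa_i)\le\varepsilon$.

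Otherwise, take $\kappa=\kappa_{i_*}$ and $b=\hat\gamma/R_\kappa$, so that $N(b)\le2$. Here $\nu\le C_0/L$ and $d\le3t$. By (10) and Lemma 2, we get $\sqrt d\|b\|_2\le C$ and $|Z^Tb|\le C$, and hence $\Pi(b)\le CL$. Apply Lemma 4(i) with $B=(\Phi^T\Phi/n+Q)/(2C_0)$, which has trace at most 1. Together with (16), it gives

$$\Delta(\hat\gamma,\kappa)\le CLR_\kappa^2\le CL\,\frac{C_0n\|\mathbf y\|_2^2}{(nL)^2}\le\varepsilon.$$

(ii) At grid points, this follows from Lemma 5 as in the proof of Theorem 1(i). The eigenvalues of $H$ lie in $[1,C_0n]$. Hence every $\kappa>0$ has a grid point with $\|\mathbf y_\kappa-\mathbf y_{\kappa_i}\|_2\le C\|\mathbf y\|_2/L$. The vector $\theta_\kappa-\theta_{\kappa_i}$ lies in the row space of $\Phi$, so (14) and $H\succeq I$ give

$$\|\beta_\kappa-\beta_{\kappa_i}\|_2^2=\|\theta_\kappa-\theta_{\kappa_i}\|_Q^2\le\frac{2C_0}n\|\mathbf y_\kappa-\mathbf y_{\kappa_i}\|_2^2.$$

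The triangle inequality completes the proof. ∎

### A.7 Proofs of the corollaries

By (3), $\Delta(\gamma,\kappa)^{1/2}$ is the Euclidean distance between $(X\gamma/\sqrt n,A\gamma,\Psi^{1/2}\gamma)$ and $(\mathbf y_\kappa/\sqrt n,\beta_\kappa,0)$. Corollary 1 follows from the two parts of Theorem 2 and the triangle inequality.

For Corollary 2, take $\kappa=\sigma^2/\omega^2-1$. Then $\beta_\kappa$ is the posterior mean of $\beta$ given $(F,\mathbf y,A,W)$. The posterior expectation of $\mathrm{Risk}(\gamma)$ therefore equals

$$\mathrm{Risk}_B+\|A\gamma-\beta_\kappa\|_2^2+\gamma^T\Psi\gamma\le\mathrm{Risk}_B+\Delta(\gamma,\kappa).$$

Now apply Theorem 1(i). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 3

For fixed $r\ne0$, the vector $X^Tr/\|r\|_H$ is regular. Lemma 1 with $d=1$ and $\tau=\sqrt L$ gives $\|X^Tr\|_\infty/\mu_1\to\|r\|_H$ in probability. Pointwise convergence of convex functions on $\mathbb R^n$ is uniform on compact sets, so

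$$\sup_{\|r\|_H=1}\big|\,\|X^Tr\|_\infty/\mu_1-1\big|\to0.\tag{20}$$

In particular, $\max_j\|H^{-1/2}X_j\|_2/\mu_1\le1+o_P(1)$.

Suppose that $j$ maximizes $|X_j^Tr|$. Then $\operatorname{sign}(X_j^Tr)H^{-1/2}X_j/\mu_1$ has norm at most $1+o_P(1)$, and its inner product with the unit vector $H^{1/2}r/\|r\|_H$ is $1+o_P(1)$. Hence, uniformly in $r\neq0$ and in the maximizer $j$,

$$\operatorname{sign}(X_j^Tr)\,X_j/\mu_1=Hr/\|r\|_H+o_P(1).\tag{21}$$

(i) Let $\mathcal K_i=\operatorname{span}\{H\mathbf y,\dots,H^i\mathbf y\}$, with $\mathcal K_0=\{0\}$. Suppose that the span of the first $i<h$ selected columns converges to $\mathcal K_i$. The residual then converges to $r_i=(I-P_{\mathcal K_i})\mathbf y$. This is non-zero, because $\mathbf y,\dots,H^{h-1}\mathbf y$ are linearly independent.

By (21), the next selected column converges in direction, up to sign, to $Hr_i\in\mathcal K_{i+1}$. We have $Hr_i\notin\mathcal K_i$, because $r_i\perp\mathcal K_i$ and $r_i^THr_i>0$. By induction, the selected spans converge to $\mathcal K_i$ for all $i\le h$.

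For regular $Y$, the variance of $\|Y\|_2^2/p$ is at most $2K^2/p$. Hence $XX^T/p\to H$ in probability, and the PLS score spaces have the same limits.

(ii) Let $r=\mathbf y-X\hat\gamma$. By the optimality conditions of the Lasso, every selected $j$ maximizes $|X_j^Tr|$, with $X_j^Tr=\operatorname{sign}(\hat\gamma_j)\,n\lambda/2$. By (21), all the vectors $\operatorname{sign}(\hat\gamma_j)X_j/\mu_1$ are within $o_P(1)$ of $Hr/\|r\|_H$, which has norm at least 1. So is their convex combination $X\hat\gamma/(\mu_1\|\hat\gamma\|_1)$. ∎

### B.2 Proof of Proposition 1

(i) Let $r=\mathbf y-X\hat\gamma$. The optimality conditions give $p\hat\gamma_j=\operatorname{sign}(X_j^Tr)(|X_j^Tr|-1)_+$. Hence $r$ minimizes

$$\tfrac12\|\mathbf y-r\|_2^2+\frac1{2p}\sum_j(|X_j^Tr|-1)_+^2.$$

By the law of large numbers and convexity, the second term converges almost surely, locally uniformly, to the continuously differentiable function $\Lambda(r)=\frac12\mathbb E(|X_1^Tr|-1)_+^2$. The residual therefore converges to the unique solution $r(\mathbf y)$ of $\mathbf y=r+\nabla\Lambda(r)$, and the fitted vector converges to $\nabla\Lambda(r(\mathbf y))$. The map $\mathbf y\mapsto r(\mathbf y)$ is continuous and onto $\mathbb R^n$.

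We have $\kappa\mathbf y_\kappa=H(\mathbf y-\mathbf y_\kappa)$. So if the limiting fit lies in the closure of $\{\mathbf y_\kappa:\kappa>0\}$, then $\nabla\Lambda(r(\mathbf y))$ and $Hr(\mathbf y)$ are linearly dependent. The set of $\mathbf y$ for which they are independent is open, and it suffices to show that it is non-empty.

Suppose that it is empty. Then $\Lambda$ is constant on each ellipsoid $\{r:\|r\|_H=\text{const}\}$, as these are connected. For every $x>0$, the quantity

$$\mathbb E(|X_1^Tr|-x)_+^2=2x^2\Lambda(r/x)$$

thus depends on $r$ only through $\|r\|_H$. These values determine the law of the symmetric variable $X_1^Tr$.

Since $n>m$, each ellipsoid contains an $r$ with $F^Tr=0$, and for that $r$ the variable $X_1^Tr$ is Gaussian. Hence $X_1$ is Gaussian. Dividing its characteristic function by that of the error shows that $FA_1$ is Gaussian, where $A_1$ is the first column of $A$. As $F$ has rank $m$, the vector $A_1$ is Gaussian, which is a contradiction.

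(ii) Let the columns of $A$ have norm at most $M$. By (20) applied to $W$, that is, with $S=0$,

$$\min_{\|r\|_2=1}\|X^Tr\|_\infty\ge\mu_1(1-o_P(1))-M\|F\|\to\infty.$$

By linear programming duality,

$$\min\{\|\gamma\|_1:X\gamma=\mathbf y\}=\max\{r^T\mathbf y:\|X^Tr\|_\infty\le1\}\to0$$

in probability. No Lasso solution has a larger $\ell_1$-norm than this minimum. The claim follows from $\mathbb E_*(\mathbf x^T\hat\gamma)^2\le(M^2+K)\|\hat\gamma\|_1^2$. ∎
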